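# ON A HALPERN–TSENG ALGORITHM WITH UNBOUNDED DELAYS FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution, assumed to exist, of finitely many Lipschitz monotone variational inequalities and nonexpansive fixed point problems in a Hilbert space. In the Halpern-type Tseng algorithm of Wang and Pham, we let every Tseng step start from an outdated iterate, without reducing the step sizes. Their strong convergence theorem remains true for all bounded delays. For general delays, two explicit scalar sequences must tend to zero. We prove strong convergence if, in addition, the delays are short, or the weights are regular, or the nonexpansive mappings are averaged. The regularity condition is also necessary for convergence under all admissible delays. The condition on short delays gives a logarithmic threshold, which an example shows to be sharp.

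**Keywords.** Asynchronous algorithm; Extragradient method; Halpern iteration; Nonexpansive mapping; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25, 65Y05.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$. For $A:C\to\mathscr H$ and $S:C\to C$, write
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \ \forall v\in C\},\qquad \mathrm{Fix}(S)=\{x\in C:Sx=x\}.$$
We study the problem of finding a point of
$$\Omega=\bigcap_{i=1}^N\big(\mathrm{Fix}(S_i)\cap\mathrm{VI}(C,A_i)\big),\tag{1.1}$$
where each $A_i$ is monotone and Lipschitz continuous and each $S_i$ is nonexpansive. Systems of variational inequalities of this kind are studied in [5].

The case $N=1$ goes back to Takahashi and Toyoda [16], who took $A$ inverse strongly monotone. For monotone $k$-Lipschitz $A$, Nadezhkina and Takahashi [12] obtained weak convergence of an extragradient method. Zeng and Yao [21] obtained strong convergence under the hypothesis $\|x_{n+1}-x_n\|\to0$. Wang and Pham [19] avoided that hypothesis by combining Tseng's step [17] with an anchor $u\in C$:
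$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C(y_n-\lambda_n(Ay_n-Ax_n)),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n,\end{cases}\tag{1.2}$$
with positive weights satisfying $\alpha_n+\beta_n+\gamma_n=1$. Their Theorem 3.1 gives $x_n\to P_\Omega u$ if $\Omega\neq\emptyset$,
$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\tag{1.3}$$
and $\lambda_n$ stays in a compact subinterval of $(0,1/k)$. For $A=0$, the basic results are those of Wittmann [20] and Suzuki [14]. Related work treats pseudomonotone or set-valued operators, adaptive steps and inertia; see [4, 7, 18]. All these methods wait for the operator values at the current step before they proceed.

If the operators are evaluated by separate processors, the values arrive late, and one would like to go on with old ones. The closest results we know are the following.

- Contractions in a maximum norm tolerate unbounded delays, whereas the classical theory for nonexpansive and paracontracting mappings in finite dimensions assumes bounded delays [3, 8].
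- In Hilbert space, weak convergence is proved in [10, 13] for bounded delays and in [9] for unbounded delays. The steps there are reduced according to the delays.
- Combettes and Eckstein [6] obtain weak and strong convergence of resolvent methods under bounded delays.
- Mishchenko, Iutzeler and Malick [11] allow unbounded delays with steps independent of the delays, for convex minimization in finite dimensions. The averaging of stored replies and the use of epochs below follow their work.

We extend the theorem of Wang and Pham to this setting, with its full range of step sizes. Theorem 3.1 gives strong convergence under possibly unbounded delays and contains their theorem as a special case. In particular, if every old iterate is eventually discarded, then a suitable nonincreasing sequence $(\alpha_n)$ yields strong convergence, however large the delays are (Corollary 3.2). Theorem 4.1 characterizes the weights that work for all admissible delays. Proposition 4.1 shows that weights satisfying only (1.3) can fail at a sharp logarithmic delay. To our knowledge, these results are new even when $A_i=0$.

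We do not weaken the assumptions on the operators, and we give no rate of convergence. Each processor reads a whole past iterate, so the coordinatewise delays of [3, 9, 13] are not covered.

Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorem, and Section 4 proves the converse results.

## 2. PRELIMINARY AND NOTATION

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,v-P_Cx\rangle\le0,\qquad\forall v\in C.\tag{2.1}$$
A mapping $S$ is *averaged* if $S=(1-\nu)I+\nu T$ with $0<\nu<1$ and $T$ nonexpansive. In that case, for $p\in\mathrm{Fix}(S)$,
$$\|z-Sz\|^2\le\frac{\nu}{1-\nu}\big(\|z-p\|^2-\|Sz-p\|^2\big).\tag{2.2}$$
For a finite convex combination $x=\sum_j\mu_jv_j$ and any $p$,
$$\|x-p\|^2=\sum_j\mu_j\|v_j-p\|^2-\sum_j\mu_j\|v_j-x\|^2.\tag{2.3}$$
These facts, and the closedness and convexity of the fixed point set of a nonexpansive mapping on $C$, can be found in [2].

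**Lemma 2.1** (Minty). *Let $A:C\to\mathscr H$ be monotone and continuous, and let $x\in C$. Then $x\in\mathrm{VI}(C,A)$ if and only if $\langle Av,x-v\rangle\le0$ for all $v\in C$.*

In particular, $\Omega$ is closed and convex. Below, $E_\mu$ denotes the mean with respect to a finitely supported probability measure $\mu$.

**Lemma 2.2.** *Let $\mathscr T$ be a set, $f:\mathscr T\to\mathbb R$, $d:\mathscr T\to\mathscr H$ and $L>0$. If $E_\mu f\le L\|E_\mu d\|$ for every $\mu$, then there is $h\in\mathscr H$ with $f(t)\le\langle h,d(t)\rangle$ for all $t\in\mathscr T$.*

*Proof.* For measures $\mu$ on a fixed finite subset of $\mathscr T$, we have
$$\min_\mu\max_{\|h\|\le L}E_\mu(\langle h,d\rangle-f)\ge0.$$
We may restrict $h$ to a finite-dimensional subspace and interchange the extrema by the minimax theorem. Hence the weakly compact sets $\{h:\|h\|\le L,\ f(t)\le\langle h,d(t)\rangle\}$ have the finite intersection property. □

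## 3. A STRONG CONVERGENCE THEOREM

The following assumptions hold from now on.

- For $1\le i\le N$, $A_i:C\to\mathscr H$ is monotone and $k_i$-Lipschitz, and $S_i:C\to C$ is nonexpansive. The set $\Omega$ in (1.1) is nonempty.
- The numbers $\omega_i>0$ have sum $1$, and $0<\inf_n\lambda_n^i\le\sup_n\lambda_n^i<1/k_i$.
- We have $\alpha_n,\beta_n\ge0$, $\gamma_n>0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\sum\alpha_n=\infty$.

Let $\sigma_i(n)\in\{0,\dots,n\}$ be the index of the iterate from which the $i$th reply used at time $n$ was computed. Put $\sigma(n)=\min_i\sigma_i(n)$, so that $n-\sigma(n)$ is the largest delay at time $n$. Given $u,x_0\in C$, the algorithm is
$$\begin{cases}w_n^i=x_{\sigma_i(n)},\\ y_n^i=P_C(w_n^i-\lambda_n^iA_iw_n^i),\\ z_n^i=P_C(y_n^i-\lambda_n^i(A_iy_n^i-A_iw_n^i)),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^N\omega_iS_iz_n^i.\end{cases}\tag{3.1}$$
Replies may be reused and may arrive out of order. For $N=1$ and $\sigma(n)=n$, this is (1.2).

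Set $B(m,n)=\beta_m\cdots\beta_{n-1}$ for $m<n$ and $B(n,n)=1$. Define
$$a_0=0,\quad a_{n+1}=\alpha_n+\beta_na_n;\qquad\theta_0=1,\quad\theta_{n+1}=\beta_n\theta_n+\gamma_n\sum_i\omega_i\theta_{\sigma_i(n)}.\tag{3.2}$$
Then $0\le a_n\le1$ and $\theta_n>0$. We call the delays **admissible** if $\theta_n\to0$. Without delays, $\theta_n=\prod_{m<n}(1-\alpha_m)\to0$.

Both $a_n\to0$ and admissibility are necessary for convergence to $P_\Omega u$ on all problems. To see this, take $C=\mathbb R$ and $A_i=0$. The choice $S_i=0$, $u=1$, $x_0=0$ gives $x_n=a_n$. The choice $S_i=I$, $u=0$, $x_0=1$ gives $x_n=\theta_n$. In both cases $P_\Omega u=0$.

We call the weights **regular** if for every $\eta>0$ there is a bounded nondecreasing sequence $(g_n)$ such that
$$a_n-a_m\le\eta\big(a_n+B(m,n)\big)+g_n-g_m\qquad(m\le n).\tag{3.3}$$
This condition does not involve the delays. It holds whenever $(a_n)$ has bounded variation.

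Put
$$p=P_\Omega u,\qquad R=\max\{\|u-p\|,\|x_0-p\|\},\qquad K=\{x\in C:\|x-p\|\le R\},$$
and let $F(x)=\langle u-p,x-p\rangle$. Then $|F|\le R^2$ on $K$, and $F\le0$ on $\Omega$.

Call $(w,q)$ an *$i$-pair* if $w\in K$ and $q=S_iz$, where
$$y=P_C(w-\lambda A_iw),\qquad z=P_C(y-\lambda(A_iy-A_iw))$$
for some $\lambda\in\{\lambda_n^i:n\ge0\}$. Its *loss* is $\ell(w,q)=\|w-p\|^2-\|q-p\|^2$.

**Lemma 3.1.** *There are constants $M$ and $M_v$ ($v\in C$) such that every $i$-pair, with loss $\ell$, satisfies $q\in K$, $0\le\ell\le R^2$ and*
$$\|q-S_iw\|^2\le M\ell,\qquad\langle A_iv,w-v\rangle\le M_v\sqrt\ell\quad(v\in C).$$
*If $S_i$ is averaged, then also $\|w-q\|^2\le M\ell$.*

*Proof.* We first repeat Tseng's estimate [17], as in [19, Lemma 3.1]. Write $A=A_i$. Nonexpansiveness of $P_C$ gives
$$\begin{aligned}\|z-p\|^2\le{}&\|w-p\|^2-\|w-y\|^2+\lambda^2\|Ay-Aw\|^2\\&-2\langle w-\lambda Aw-y,y-p\rangle-2\lambda\langle Ay,y-p\rangle.\end{aligned}$$
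Both inner products are nonnegative, by (2.1) and Lemma 2.1. Since $\|q-p\|\le\|z-p\|$, we obtain
$$\ell\ge\|w-p\|^2-\|z-p\|^2\ge\kappa\|w-y\|^2,\qquad\kappa=\min_i\inf_n\big(1-(k_i\lambda_n^i)^2\big)>0.$$
Thus $q\in K$ and $0\le\ell\le R^2$. Also $\|q-S_iw\|\le\|z-w\|\le2\|y-w\|$, which proves the first estimate.

By monotonicity and (2.1),
$$\langle Av,w-v\rangle\le\langle Aw,w-y\rangle+\langle Aw,y-v\rangle\le\big(\|Aw\|+\lambda^{-1}\|y-v\|\big)\|w-y\|.$$
The factor in parentheses is bounded for fixed $v$, so the second estimate follows. If $S_i$ is averaged, then (2.2) bounds $\|z-q\|^2$ by a multiple of $\ell$, which proves the last assertion. □

With long delays, a reply $q$ need not be close to its input $w$, so the demiclosedness principle cannot be applied as in [19]. The next lemma replaces it. It bounds $F$ by a linear term, which can be telescoped, and by quantities that the algorithm dissipates. The passage to weak limits of averages comes from Baillon's ergodic theorem [1].

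**Lemma 3.2.** *For every $\varepsilon>0$ there are $L>0$ and $h\in\mathscr H$ such that, for every $x\in K$ and all $i$-pairs $(w_i,q_i)$, $1\le i\le N$,*
$$F(x)\le\varepsilon+\sum_i\omega_i\langle h,w_i-x\rangle+L\Delta,\qquad\Delta=\sum_i\omega_i\big(\|x-q_i\|^2+\ell(w_i,q_i)\big).\tag{3.4}$$

*Proof.* Let $\mathscr T$ be the set of these tuples, and put $d=\sum_i\omega_iw_i-x$. By Lemma 2.2, it suffices to find $L$ such that
$$E_\mu F(x)\le\varepsilon+L\|E_\mu d\|+LE_\mu\Delta\qquad\text{for every }\mu.$$
Suppose that no such $L$ exists. Then there are measures $\mu_n$ with
$$E_{\mu_n}F(x)>\varepsilon,\qquad\|E_{\mu_n}d\|+E_{\mu_n}\Delta\le R^2/n.$$
Along a subsequence, $E_{\mu_n}x\rightharpoonup\bar x\in K$ and $E_{\mu_n}w_i\rightharpoonup\bar w_i\in K$ for each $i$. Hence $\bar x=\sum_i\omega_i\bar w_i$ and $F(\bar x)\ge\varepsilon$. Moreover, $E_{\mu_n}\sqrt\Delta\to0$.

Fix $i$ and $v\in C$. We have
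$$\|x-S_iv\|\le\|w_i-v\|+\|x-q_i\|+\|q_i-S_iw_i\|$$
and
$$\big|\|x-p\|^2-\|w_i-p\|^2\big|\le2R\|x-q_i\|+\ell(w_i,q_i).$$
By Lemma 3.1, there is therefore a constant $M'_v$, independent of the tuple, such that
$$\|x-S_iv\|^2-\|x-p\|^2\le\|w_i-v\|^2-\|w_i-p\|^2+M_v'\sqrt\Delta.$$
The two differences of squares are continuous affine functions of $x$ and $w_i$, respectively. Taking means and then limits gives
$$\|\bar x-S_iv\|^2-\|\bar x-p\|^2\le\|\bar w_i-v\|^2-\|\bar w_i-p\|^2.$$
Choose $v=\bar w_i$, multiply by $\omega_i$ and sum. By (2.3),
$$\sum_i\omega_i\|\bar x-S_i\bar w_i\|^2\le\|\bar x-p\|^2-\sum_i\omega_i\|\bar w_i-p\|^2=-\sum_i\omega_i\|\bar w_i-\bar x\|^2.$$
Thus $\bar w_i=\bar x=S_i\bar x$ for every $i$.

Taking means and limits in the second estimate of Lemma 3.1 gives $\langle A_iv,\bar x-v\rangle\le0$ for all $v\in C$. So $\bar x\in\Omega$ by Lemma 2.1, which contradicts $F(\bar x)\ge\varepsilon$. □

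Write $q_m^i=S_iz_m^i$. By induction, $x_n\in K$ for all $n$, and each $(w_m^i,q_m^i)$ is an $i$-pair. For $m<n$, put $\pi_{n,m}=\gamma_mB(m+1,n)$. Expanding the last line of (3.1) gives the convex combination
$$x_n=a_nu+B(0,n)x_0+\sum_{m<n}\pi_{n,m}\sum_i\omega_iq_m^i.\tag{3.5}$$
For a real sequence $f=(f_n)$, define
$$(Qf)_n=\sum_{m<n}\pi_{n,m}\sum_i\omega_if_{\sigma_i(m)}.$$
With $\delta_n=a_n+B(0,n)$, we have
$$\sum_{m<n}\pi_{n,m}=1-\delta_n,\qquad\theta_n=B(0,n)+(Q\theta)_n.\tag{3.6}$$
Finally, set $s_n=\|x_n-p\|^2$ and
$$\Delta_{n,m}=\sum_i\omega_i\big(\|x_n-q_m^i\|^2+\ell(w_m^i,q_m^i)\big),\qquad D_n=\sum_{m<n}\pi_{n,m}\Delta_{n,m}.$$

**Lemma 3.3.** *For all $j\le n$,*
$$s_n\le(Qs)_n+R^2B(0,n)+2a_nF(x_n)-D_n,\tag{3.7}$$
$$B(j,n)\|x_j-x_n\|^2\le4R^2\delta_n+D_n.\tag{3.8}$$

*Proof.* For (3.7), apply (2.3) to (3.5) and use
$$\|u-p\|^2-\|u-x_n\|^2\le2F(x_n),\qquad\|q_m^i-p\|^2=s_{\sigma_i(m)}-\ell(w_m^i,q_m^i).$$
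For (3.8), represent $x_j$ by (3.5) and use the convexity of $\|\cdot-x_n\|^2$. Multiply the result by $B(j,n)$ and note that
$$B(j,n)a_j\le a_n,\qquad B(j,n)B(0,j)=B(0,n),\qquad B(j,n)\pi_{j,m}=\pi_{n,m}.\qquad\square$$

**Lemma 3.4.** *Let the delays be admissible, and let $\varepsilon,M\ge0$. If a real sequence satisfies $U_n\le(QU)_n+\varepsilon a_n+MB(0,n)$ for all $n\ge n_0$, then $\limsup U_n\le\varepsilon$.*

*Proof.* Choose $M'\ge M$ so that $U_n\le\varepsilon+M'\theta_n$ for $n<n_0$. By (3.6) and induction, this bound holds for all $n$. □

We can now prove the main result.

**Theorem 3.1.** *Under the standing assumptions, let $a_n\to0$ and let the delays be admissible. Suppose that one of the following holds:*

(H1) *$a_{n+1}/\min\{\gamma_n,B(\sigma(n),n+1)\}\to0$, the denominator being positive for large $n$;*

(H2) *the weights are regular;*

(H3) *every $S_i$ is averaged.*

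*Then the sequence generated by (3.1) converges strongly to $P_\Omega u$.*

*Proof.* Fix $\varepsilon>0$, take $L$ and $h$ from Lemma 3.2, and put $M_1=\|h\|^2/(4\varepsilon)$. Then
$$\langle h,v\rangle\le\varepsilon+M_1\|v\|^2\qquad(v\in\mathscr H).\tag{3.9}$$
We claim that there is a nonnegative sequence $(\Psi_n)$ such that, for all large $n$,
$$a_nF(x_n)\le4\varepsilon\delta_n+\tfrac12D_n+(Q\Psi)_n-\Psi_n.\tag{3.10}$$
Given the claim, (3.7) shows that $U_n=s_n+2\Psi_n$ satisfies
$$U_n\le(QU)_n+8\varepsilon a_n+(R^2+8\varepsilon)B(0,n)$$
for large $n$. Lemma 3.4 then gives $\limsup s_n\le8\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. It remains to prove the claim.

CASE 1. *(H1) holds.* Apply (3.4) to $x_n$ and the pairs $(w_{n-1}^i,q_{n-1}^i)$. We have $\gamma_{n-1}\Delta_{n,n-1}\le D_n$ and $B(\sigma_i(n-1),n)\ge B(\sigma(n-1),n)$. Hence (3.8) and (3.9) give
$$F(x_n)\le2\varepsilon+\frac{M_1(4R^2\delta_n+D_n)}{B(\sigma(n-1),n)}+\frac{LD_n}{\gamma_{n-1}}.$$
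By (H1), $a_nF(x_n)\le2\varepsilon a_n+o(1)(\delta_n+D_n)$. So (3.10) holds with $\Psi=0$.

CASE 2. *(H2) holds.* Choose $\eta>0$ with $M_1\eta\le1/4$ and $8R^2M_1\eta\le\varepsilon$, and take $(g_n)$ from (3.3). We split $a_n$ into a part of bounded variation and a remainder by setting
$$c_n=\min_{m\le n}(a_m-g_m),\qquad b_n=c_n+g_n,\qquad e_n=a_n-b_n.$$
The sequence $(c_n)$ is bounded and nonincreasing, and $b_n,e_n\in[0,a_n]$. For $j\le n$,
$$b_n-b_j\le g_n-g_j,\qquad e_n\le\eta\big(a_n+B(j,n)\big)+c_j-c_n.\tag{3.11}$$
The first inequality is just $c_n\le c_j$. For the second, let $m\le j$. Since $B(m,n)\le B(j,n)$, (3.3) gives
$$a_n-g_n\le a_m-g_m+\eta\big(a_n+B(j,n)\big),$$
and we minimize over $m\le j$.

Put $\Phi_n=\langle h,x_n-p\rangle+R\|h\|$, so that $0\le\Phi_n\le2R\|h\|$. The first inequality in (3.11) yields
$$b_n\langle h,x_j-x_n\rangle\le b_j\Phi_j-b_n\Phi_n+2R\|h\|(g_n-g_j).$$
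The second, together with (3.8) and (3.9), yields
$$\begin{aligned}e_n\langle h,x_j-x_n\rangle&\le\varepsilon a_n+M_1e_n\|x_j-x_n\|^2\\&\le\varepsilon a_n+4R^2M_1(c_j-c_n)+M_1\eta(8R^2\delta_n+D_n).\end{aligned}$$
Let $g_\infty$ and $c_\infty$ be the limits of $(g_n)$ and $(c_n)$, and define
$$\Psi_n=b_n\Phi_n+2R\|h\|(g_\infty-g_n)+4R^2M_1(c_n-c_\infty).$$
Then $\Psi_n\ge0$ and $\Psi_n\to0$. Adding the two estimates gives
$$a_n\langle h,x_j-x_n\rangle\le\Psi_j-\Psi_n+2\varepsilon\delta_n+\tfrac14D_n\qquad(j\le n).$$
For $m<n$, apply (3.4) to $x_n$ and the pairs $(w_m^i,q_m^i)$, and use the last estimate with $j=\sigma_i(m)$. This gives
$$a_nF(x_n)\le3\varepsilon\delta_n+\tfrac14D_n+\sum_i\omega_i\Psi_{\sigma_i(m)}-\Psi_n+La_n\Delta_{n,m}.$$
Multiply by $\pi_{n,m}$ and sum over $m<n$. By (3.6) and $F(x_n)\le R^2$,
$$a_nF(x_n)\le(3\varepsilon+R^2a_n+\Psi_n)\delta_n+\big(\tfrac14+La_n\big)D_n+(Q\Psi)_n-\Psi_n.$$
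Since $a_n\to0$ and $\Psi_n\to0$, (3.10) follows.

CASE 3. *(H3) holds.* By the last assertion of Lemma 3.1, $\sum_i\omega_i\|w_m^i-x_n\|^2$ is at most a constant multiple of $\Delta_{n,m}$. So (3.4) and (3.9) give $F(x_n)\le2\varepsilon+M_2\Delta_{n,m}$ for all $m<n$, with a constant $M_2$. Summing with the weights $a_n\pi_{n,m}$, we get
$$a_nF(x_n)\le2\varepsilon a_n+R^2a_n\delta_n+M_2a_nD_n.$$
Again (3.10) holds with $\Psi=0$. □

The next lemma gives practical tests for admissibility.

**Lemma 3.5.** *The delays are admissible in each of the following cases.*

(a) *There are integers $\tau_0<\tau_1<\cdots$ such that, for all large $j$, $\sigma(n)>\tau_{j-1}$ whenever $\tau_j\le n<\tau_{j+1}$, and*
$$\sum_j\min\{\alpha_n:\tau_j\le n<\tau_{j+1}\}=\infty.$$

(b) *For some $c>0$ and $0<s\le1$, $\alpha_n\ge cn^{-s}$ for large $n$ and $n-\sigma(n)=O(n^{1-s}\log n)$.*

(c) *The delays are bounded and $\liminf\beta_n>0$.*

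*Proof.* (a) Let $\Theta_j=\max\{\theta_n:\tau_{j-1}<n\le\tau_j\}$. For large $j$, induction on $n$ in (3.2) gives $\theta_{n+1}\le(1-\alpha_n)\Theta_j$ for $\tau_j\le n<\tau_{j+1}$. Hence $\Theta_j\to0$.

(b) For large $j$, take $\tau_j=\lceil(Mj\log j)^{1/s}\rceil$. Then $\tau_{j+1}\sim\tau_j$, $\tau_j-\tau_{j-1}\sim M\tau_j^{1-s}\log\tau_j$ and $\sum\tau_j^{-s}=\infty$. So (a) applies if $M$ is large enough.

(c) Let $n-\sigma(n)\le d$ for all $n$, and let $\beta_n\ge\beta>0$ for large $n$. The sequence $\Theta_m=\max\{\theta_n:m-d\le n\le m\}$, $m\ge d$, is nonincreasing. For $n\ge m$, (3.2) gives
$$\Theta_m-\theta_{n+1}\ge\alpha_n\Theta_m+\beta_n(\Theta_m-\theta_n).$$
Therefore $\Theta_{m+d+1}\le(1-\beta^d\alpha_m)\Theta_m$ for large $m$. The series $\sum\alpha_m$ diverges on some residue class modulo $d+1$, so $\Theta_m\to0$. □

**Corollary 3.1.** *If (1.3) holds and the delays are bounded, then $x_n\to P_\Omega u$.*

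*Proof.* By (1.3), $a_n\to0$, while $\gamma_n$ and $B(\sigma(n),n+1)$ are eventually bounded away from zero. Apply Lemma 3.5(c) and Theorem 3.1 with (H1). □

For $N=1$ and no delay, this is [19, Theorem 3.1].

**Corollary 3.2.** *Suppose that $r_n=\alpha_n/(1-\beta_n)$ tends to zero and $\sum|r_{n+1}-r_n|<\infty$. Then $x_n\to P_\Omega u$ for all admissible delays. In particular, if $\beta_n=\beta\in[0,1)$, convergence holds in each of the following cases.*

(a) *$\alpha_n=(1-\beta)(n+2)^{-s}$ with $0<s\le1$, and $n-\sigma(n)=O(n^{1-s}\log n)$.*

(b) *The delays are arbitrary subject to $\sigma(n)\to\infty$, and $\alpha_n=(1-\beta)/(j+2)$ for $\tau_j\le n<\tau_{j+1}$. Here $0=\tau_0<\tau_1<\cdots$ are chosen so that $\sigma(n)>\tau_{j-1}$ for all $n\ge\tau_j$, $j\ge1$.*

*Proof.* We have $a_{n+1}-a_n=(1-\beta_n)(r_n-a_n)$ and
$$|a_{n+1}-r_{n+1}|\le\beta_n|a_n-r_n|+|r_{n+1}-r_n|.$$
Summation gives
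$$\sum|a_{n+1}-a_n|=\sum(1-\beta_n)|a_n-r_n|\le r_0+\sum|r_{n+1}-r_n|<\infty.$$
Thus the weights are regular and $(a_n)$ converges. Its limit is zero, because $\sum(1-\beta_n)\ge\sum\alpha_n=\infty$. Apply Theorem 3.1 with (H2), and use Lemma 3.5 for (a) and (b). □

**Remark 3.1.** If $\sigma$ is nondecreasing, then in (b) one can take for $\tau_j$ the first $n$ with $\sigma(n)>\tau_{j-1}$. The weights can then be computed during the run, with no advance knowledge of the delays.

## 4. A CONVERSE THEOREM

The counterexamples use the test problem
$$\mathscr H=C=\mathbb R,\qquad A_i=0,\qquad S_i=-I,\qquad u=1,\tag{4.1}$$
for which $\Omega=\{0\}$. It is known that a reflection can defeat Halpern's iteration when the weights alternate; see [15]. Here the delays produce the alternation and also suppress the averaging effect of $\beta_n$.

Given integers $0\le t_0<t_1<\cdots$, define the *block delays* by $\sigma_i(n)=n$ for $n<t_0$ and
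$$\sigma_i(n)=t_{l-1}\qquad(t_{l-1}\le n<t_l).$$
Put $B_l=B(t_{l-1},t_l)$ and $\tilde a_l=a_{t_l}-B_la_{t_{l-1}}$. Then $0\le\tilde a_l\le a_{t_l}$.

**Lemma 4.1.** *Let $a_n\to0$, and use block delays.*

(a) *If $\sum\tilde a_l=\infty$, the delays are admissible.*

(b) *If $\sum a_{t_l}=\infty$ and the iterates for (4.1) tend to zero, then*
$$\sum_{l=1}^J(-1)^la_{t_l}=o\Big(\sum_{l=1}^J(a_{t_l}+B_l)\Big)\qquad(J\to\infty).\tag{4.2}$$

*Proof.* Expanding (3.2) over a block gives $\theta_{t_l}=(1-\tilde a_l)\theta_{t_{l-1}}$, and $\theta_n\le\theta_{t_{l-1}}$ inside the block. This proves (a).

Expanding (3.1) in the same way gives
$$x_{t_l}=\tilde a_l+B_lx_{t_{l-1}}-(1-\tilde a_l-B_l)x_{t_{l-1}}.\tag{4.3}$$
If $x_n\to0$, it follows that $x_{t_l}+x_{t_{l-1}}=a_{t_l}+o(a_{t_l}+B_l)$. Multiply by $(-1)^l$ and sum. The left side telescopes and stays bounded, which proves (b). □

**Theorem 4.1.** *Fix $N$, the numbers $\omega_i$, and weights $\alpha_n,\beta_n,\gamma_n$ satisfying the standing assumptions. The following are equivalent.*

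(a) *For all problems and step sizes satisfying the standing assumptions, all $u,x_0\in C$, and all admissible delays, (3.1) converges strongly to $P_\Omega u$.*

(b) *$a_n\to0$ and the weights are regular.*

*Proof.* Theorem 3.1 shows that (b) implies (a). Assume (a). Zero delays are admissible, so the first example after (3.2) gives $a_n\to0$.

Suppose that regularity fails for some $\eta>0$. For $m<n$, put
$$G(m,n)=\max\big\{0,\ a_n-a_m-\eta(a_n+B(m,n))\big\}\le1.$$
Let $g_n$ be the largest sum of the values of $G$ over a family of intervals in $[0,n]$ with integer endpoints and disjoint interiors. Then $(g_n)$ is nondecreasing and $g_n\ge g_m+G(m,n)$. So it satisfies (3.3), and it must therefore be unbounded.

In any such family, the intervals starting before a given integer $T$ contribute at most $T$. Hence we can concatenate finite families to obtain
$$1\le m_1<n_1\le m_2<n_2\le\cdots$$
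such that, with $\rho_j=a_{n_j}$,
$$a_{n_j}-a_{m_j}>\eta\big(\rho_j+B(m_j,n_j)\big),\qquad\sum_j\rho_j=\infty.\tag{4.4}$$
In particular, $a_{m_j}\le\rho_j$ and $B(m_j,n_j)\le\rho_j/\eta$.

Let $X_J=\sum_{j\le J}\rho_{2j-1}$ and $Y_J=\sum_{j\le J}\rho_{2j}$. After deleting the first interval if necessary, we may assume that $Y_J\le X_J+1$ for infinitely many $J$. Then $X_J\to\infty$.

Use the block delays given by
$$t_0=0,\qquad t_{2j-1}=m_{2j-1},\qquad t_{2j}=n_{2j-1}.$$
By (4.4), $\tilde a_{2j}\ge\eta\rho_{2j-1}$, so these delays are admissible by Lemma 4.1(a). Also,
$$\sum_{l=1}^{2J}(-1)^la_{t_l}\ge\eta X_J.$$
The block $[t_{2j},t_{2j+1}]$ contains $[m_{2j},n_{2j}]$. Hence $B_{2j}\le\rho_{2j-1}/\eta$ and $B_{2j+1}\le\rho_{2j}/\eta$, and so
$$\sum_{l=1}^{2J}(a_{t_l}+B_l)\le1+2X_J+\frac{X_J+Y_J}{\eta}.$$
For infinitely many $J$, the right side is at most a fixed multiple of $X_J$. Thus (4.2) fails, and the iterates for (4.1) do not tend to $P_\Omega u=0$. This contradicts (a). □

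Weights satisfying (1.3) need not be regular. The next result locates the delay at which such weights fail. It also shows that the quotient in (H1) cannot merely be assumed bounded.

**Proposition 4.1.** *Let $0<\beta<1$ and*
$$\beta_n=\beta,\qquad\alpha_n=(1-\beta)\frac{2+(-1)^n}{n+4},\qquad\Lambda(n)=\frac{\log n}{\log(1/\beta)}.$$

(a) *If $\Lambda(n)-(n-\sigma(n))\to\infty$, then $x_n\to P_\Omega u$.*

(b) *For every $c\ge0$ there are admissible delays with $n-\sigma(n)\le\Lambda(n)-c$ for large $n$, for which the iterates for (4.1) do not converge to $P_\Omega u$.*

*Proof.* In both parts the delays are $O(\log n)$, so they are admissible by Lemma 3.5(b). From $a_n=\sum_{m<n}\beta^{n-1-m}\alpha_m$, we get
$$na_n=2-(-1)^n\vartheta+o(1),\qquad\vartheta=\frac{1-\beta}{1+\beta}.$$

(a) We have $\gamma_n\ge(1-\beta)/4$ and
$$nB(\sigma(n),n+1)=\beta^{\,n-\sigma(n)+1-\Lambda(n)}\to\infty.$$
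So (H1) holds.

(b) Take $t_0$ even and large. Let $t_l-t_{l-1}$ be the largest odd integer not exceeding $\Lambda(t_{l-1})-c$. The resulting block delays obey the stated bound. Moreover, $t_l\sim t_{l-1}$ and $t_l=O(l\log l)$, so $\sum1/t_l=\infty$.

Since $B_l\le\beta^{-c-2}/t_{l-1}$, we have $a_{t_l}+B_l=O(1/t_l)$. Since $t_l$ has the parity of $l$ and $\sum(-1)^l/t_l$ converges,
$$\sum_{l\le J}(-1)^la_{t_l}\sim-\vartheta\sum_{l\le J}\frac1{t_l}.$$
Thus (4.2) fails, and Lemma 4.1(b) completes the proof. □

**Remark 4.1.** The anchor is essential for the tolerance of long delays, even on the real line. Take $\alpha_n=0$, $\beta_n=\gamma_n=1/2$, $t_0=0$ and $t_l-t_{l-1}=l+1$ in (4.1). Formula (4.3) becomes $x_{t_l}=-(1-2^{-l})x_{t_{l-1}}$. So the unanchored iteration diverges from every $x_0\ne0$, although $\sigma(n)\to\infty$. For the same delays, Corollary 3.2(b) gives strong convergence of the anchored iteration.
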